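# No small linear program with capacities on the right-hand side decides Mader's edge-disjoint paths problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear program of Keijsper, Pendavingh and Stougie for Mader's edge-disjoint $T$-paths problem has exponentially many constraints. Once the parity of the total capacity at each non-terminal is fixed, the capacities occur only in its right-hand side. We prove that no program of this form is small. On certain graphs with three terminals, every such program needs $2^{|V|^{\Omega(1)}}$ inequalities, even if it only has to decide, for all capacities of the given parities, whether a prescribed number of paths exists. The coefficients may be arbitrary reals. A bound of the same form holds for monotone linear programs, with the input on the right-hand side, that decide whether a graph has a perfect matching.

**Keywords:** disjoint paths, odd-set constraints, monotone linear programs, nonnegative rank

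## 1 Introduction

Consider a graph $G=(V,E)$ with terminals $T\subseteq V$ and capacities $c:E\to\mathbb Z_+$. We write $\delta(X)$ for the set of edges with exactly one end in $X$. Let $\mu(G,T,c)$ be the largest number of paths, each joining two distinct terminals, that together use each edge $e$ at most $c(e)$ times. Mader [16] gave a min-max formula for this number, and Keijsper, Pendavingh and Stougie [15] derived a linear program from it. In the shorter form due to Schrijver and Sebő (see [15]), it reads

$$
\begin{aligned}
\mu(G,T,c)=\max\ &\tfrac12\sum_{s\in T}x(\delta(s))\quad\text{s.t.}\\
&0\le x\le c,\\
&x(\delta(X))\le c(\delta(X))-1&&\text{for }X\subseteq V\setminus T\text{ with }c(\delta(X))\text{ odd},\\
&x(\delta(s))\le x(\delta(X))&&\text{for }X\cap T=\{s\}.
\end{aligned}
$$

Call $c$ *odd* if $c(\delta(v))$ is odd for every non-terminal $v$. All odd $c$ give the same constraint matrix, and the right-hand side is an affine function of $c$. For two terminals, the maximum flow program has the same form and polynomial size. Since Mader's problem also has a combinatorial polynomial-time algorithm [13], one may hope for a small program in general. We show that three terminals already rule this out.

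**Theorem 1.1** *There is a constant $\gamma>0$ and there are infinitely many graphs $G=(V,E)$, each with three terminals and an integer $\nu$, with the following property. Let $A\xi\le b+Bc$ be a system with real coefficients that, for every odd $c$, has a solution $\xi$ if and only if $\mu(G,T,c)\ge\nu$. Then the system has at least $2^{|V|^\gamma}$ inequalities.*

The obstruction already occurs for matchings. A polyhedron $K$ is *monotone* if $x\in K$ and $x'\ge x$ imply $x'\in K$. Its *size* is the least number of inequalities in a system whose solution set projects onto $K$. For a vertex set $X$ of $K_n$, let $x^X$ be the incidence vector of the edges outside $\delta(X)$.

**Theorem 1.2** *Let $n$ be even. A monotone polyhedron that contains the incidence vectors of all perfect matchings of $K_n$, and contains no $x^X$ with $|X|$ odd, has size $2^{n^{\Omega(1)}}$.*

Both results follow from the next one.

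**Theorem 1.3** *Let $n$ be even and sufficiently large. Suppose that, for all odd sets $X$ and perfect matchings $M$ of $K_n$,*

$$|\delta(X)\cap M|=\theta(X)+\sum_{i=1}^r a_i(X)b_i(M),\tag{1}$$

*where $a_i,b_i\ge0$ and $\theta>0$. Then $r\ge2^{n^{1/202}}$.*

Rothvoss [21] proved $r\ge2^{\Omega(n)}$ for $\theta=1$, and Braun and Pokutta [3] did so for every fixed $\theta\in(0,1)$. A semidefinite version for fixed $\theta$ appears in [18]. For $\theta=0$, on the other hand, $\binom n2$ terms suffice. Theorem 1.3 allows $\theta$ to be arbitrarily small in terms of $n$. This is needed here, since a program may reject an instance by an arbitrarily small margin.

Monotone linear programs were introduced as a model of computation by de Oliveira Oliveira and Pudlák [17]. With the input on the right-hand side they simulate monotone circuits and real monotone span programs, and they decide bipartite matching in polynomial size. Their relation to nonnegative rank is studied in [8, 12], and the problem of proving lower bounds for them is raised in [12, 17]. I know of no earlier superpolynomial bound in this model for any explicit function. For the weaker model of monotone circuits, a bound $2^{n^{\Omega(1)}}$ for matching was obtained in [4].

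The proof constructs a linear functional on matrices. It is almost nonnegative on bounded nonnegative matrices of rank one. It almost vanishes on bounded combinations of rank-one matrices that each certify a violated constraint, *however large their coefficients*. A scaling argument then turns (1) into a bounded matrix on which the two estimates conflict.

Several ingredients are borrowed. The local distributions in Section 3 are the standard ones for parity constraints [10]. Section 5 is a variant of Razborov's rank method [19, 20]. Splitting a function into dense parts follows [5, 7, 9], and spread families are used in the spirit of [1, 4]. Rescaling before a rank estimate is familiar from [6].

## 2 From linear programs to factorizations

*Proof of Theorem 1.2 from Theorem 1.3.* The argument is that of [12, 22]. Let $K$ be such a polyhedron, of size $r$. For each odd $X$ there is an inequality $\omega\cdot x\ge\omega\cdot x^X+\theta$, with $\theta>0$, that is valid for $K$. Monotonicity gives $\omega\ge0$, and by scaling we may assume $\omega\le1$. For a perfect matching $M$ with incidence vector $\chi$,

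$$|\delta(X)\cap M|-\theta=(\omega\cdot\chi-\omega\cdot x^X-\theta)+\sum_{e\in\delta(X)}(1-\omega_e)\chi_e+\sum_{e\notin\delta(X)}\omega_e(1-\chi_e).$$

By Farkas' lemma, the first term on the right is a nonnegative combination, with coefficients depending only on $X$, of the constant $1$ and the $r$ slacks at a fixed lift of $\chi$. So (1) holds with $r+1+\binom n2$ terms. ∎

*Proof of Theorem 1.1 from Theorem 1.2.* Replace each edge $uv$ of $K_n$ by a path $u,p_{uv},q_{uv},v$. Join the original vertices to a first terminal, the vertices $p_{uv}$ to a second, and the vertices $q_{uv}$ to a third. Let $2\nu$ be the number of non-terminals.

For $x\in\mathbb R^{E(K_n)}$, let $c(x)$ be $1$ on the terminal edges, $2$ on $p_{uv}q_{uv}$, and $2x_{uv}$ on $up_{uv}$ and $q_{uv}v$. This function is odd whenever $x$ is a nonnegative integer vector.

If $x$ is a perfect matching, the non-terminals can be paired along edges of positive capacity, and this gives $\nu$ paths. If $x=x^X$, then $X$ and the subdivision vertices of the edges inside $X$ form an odd set. The only edges of positive capacity leaving it are terminal edges. One of them must stay unused, so $\mu<\nu$.

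Let $K$ be the polyhedron of all real $c$ for which the system is solvable. Adding an even positive integer to one capacity preserves oddness and does not decrease $\mu$. Thus every unit vector is a recession direction of $K$, so $K$ is monotone. Apply Theorem 1.2 to $\{x:c(x)\in K\}$. ∎

## 3 A linear functional

Let $k$ be a large odd integer, and put

$$t=k^{40},\quad \tau=2t+3,\quad m=k^{200},\quad N=2m+3,\quad d=\lceil 2k/\log_2k\rceil .$$

We write $\mathrm{negl}$ for a quantity of absolute value at most $k^{-\Omega(k)}$. Such a quantity absorbs factors $2^{O(k)}$, and $N^d=2^{O(k)}$. Expectations and densities refer to uniform distributions unless stated otherwise. A set is *closed* for a matching if no edge of the matching leaves it.

Fix a cubic expander $\Gamma$ on $\{0,1,\dots,k\}$, see [2]. By expansion, there is an even $D=\Theta(k)$ such that deleting at most $D+1$ vertices leaves a component with more than half of all vertices. The vertices $1,\dots,k$ are called *sites*. A site $v$ has three *slots* $(v,e)$, one for each edge $e$ at $v$.

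**Sets and matchings.** Give each site $v$ a *bag* $B_v$ of $N$ points, and let $B_v^+$ consist of $B_v$ and the slots of $v$. A *local state* is a perfect matching of $B_v^+$ in which no two slots are paired. The partner of a slot is its *port*. Let $Y$ be the set of local states and $\mathcal Y=Y^k$ the set of *states*. We view a state as a single matching.

Add three further points as the ports at vertex $0$. A state $y$ then defines a perfect matching $M(y)$ on $kN+3$ points: keep the edges of $y$ between points, and join the two ports of each edge of $\Gamma$. Let $\mathcal X$ be the family of sets consisting of $\tau$ points from each bag. These sets are odd.

Let $Z=\{111,100,010,001\}$. An element $z\in Z^k$ gives a value to every slot. Let $X^z$ be $X$ together with the slots of value $1$.

Call $(X,y)\in\mathcal X\times\mathcal Y$ *compatible* if no edge of $y$ between two points leaves $X$. Then $X^z$ is closed for $y$ for exactly one $z\in Z^k$, the *type* of the pair. For a pair of type $z$,

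$$|\delta(X)\cap M(y)|=\#\{\text{edges of }\Gamma\text{ whose two slots have different values in }z\},\tag{2}$$

where the value at vertex $0$ is always $0$.

For a function $b$ on $\mathcal Y$, let $P_zb(X)$ be the average of $b(y)$ over all $y$ such that $(X,y)$ has type $z$. Then $P_z=\bigotimes_vP_{z_v}$. By symmetry, $P_z$ preserves expectations.

**Local distributions.** For a set $S$ of at most $D$ sites, let $C(S)$ be the large component of $\Gamma-S-0$. For a site $j$, let $\mathcal J_j$ be the family of edge sets of $\Gamma-0$ with odd degree at exactly the sites other than $j$. It is a nonempty affine space over $\mathbb F_2$. A member of $\mathcal J_j$ gives the slot $(v,e)$ the value $1$ if it contains $e$, and $0$ otherwise.

Take $j\in C(S)$, and let $\pi_S$ be the distribution on $Z^S$ induced by a uniform member of $\mathcal J_j$. Adding a path inside $C(S)$ shows that $\pi_S$ does not depend on $j$. For $S\subseteq S'$ we have $C(S')\subseteq C(S)$, so $\pi_S$ is a marginal of $\pi_{S'}$. Each $\pi_S$ is uniform on its support, so its nonzero probabilities are at least $4^{-k}$.

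An assignment of values to some slots of $S$ is *consistent* if it has positive probability under $\pi_S$. The right-hand side of (2) is a sum of $O(k)$ indicators of inconsistent assignments, each on at most two sites.

Define $w:Z^k\to\mathbb R$ by requiring, for all $f$,

$$\sum_zw(z)f(z)=\sum_{|S|\le D}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E_{z\sim\pi_S}f(z^{S'}),$$

where $z^{S'}$ agrees with $z$ on $S'$ and is $111$ elsewhere. Then $\sum_z|w(z)|\le3^k$, and $w(z)=0$ if more than $D$ entries of $z$ differ from $111$. By Möbius inversion,

$$\sum_zw(z)f(z)=\mathbb E_{\pi_S}f\quad\text{if }f\text{ depends only on }z_S\text{ and }|S|\le D.\tag{3}$$

For $F:\mathcal X\times\mathcal Y\to\mathbb R$, put

$$\Lambda(F)=\sum_zw(z)\,\mathbb E\big[F(X,y)\ \big|\ (X,y)\text{ has type }z\big].$$

**Proposition 3.1** *Let $|F|\le1$. Suppose that on compatible pairs $F$ is a sum of $\rho$ functions*
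$$a(X)\,b(y)\,\mathbf 1[\text{the type extends }\zeta],$$
*where $a,b$ are arbitrary real functions and $\zeta$ is an inconsistent assignment on at most $d$ sites. Then $|\Lambda(F)|\le\sqrt\rho\cdot\mathrm{negl}$.*

A *label* is a set $\ell$ of at most $d$ edges contained in some state. A *piece* with label $\ell$ is a function $b\ge0$ on $\mathcal Y$, supported on the states containing $\ell$, such that

$$\max b\le2^{k^2}\mathbb Eb,\qquad \mathbb E\big[b\,\mathbf 1_{S\subseteq y}\big]\le(k/N)^{|S|}\,\mathbb Eb\quad\text{for all edge sets }S\text{ disjoint from }\ell .$$

The pieces with a given label form a polyhedral cone.

For $X\in\mathcal X$, let $\zeta(\ell,X)$ give each slot covered by $\ell$ the value $1$ if its partner lies in $X$, and $0$ otherwise. Call $\ell$ *admissible* for $X$ if $\zeta(\ell,X)$ is consistent and no edge of $\ell$ between two points leaves $X$.

**Proposition 3.2** *Let $a:\mathcal X\to[0,1]$ and $b:\mathcal Y\to[0,1]$. Then $\Lambda(a\otimes b)\ge-\mathrm{negl}$. If $b$ is a piece whose label is admissible for every $X$ with $a(X)>0$, then*
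$$\Lambda(a\otimes b)\ge5^{-k}\,\mathbb Ea\,\mathbb Eb-\mathrm{negl}.$$

We first deduce Theorem 1.3. The two propositions are proved in Sections 5–7.

## 4 Scaling a factorization

**Lemma 4.1** *If $f\ge0$ is nonzero and $\max f\le2^{k+3}\mathbb Ef$, then $f\ge b$ for some nonzero piece $b$.*

*Proof.* A uniform state contains a given edge set $S$ with probability at most $(6/N)^{|S|}$. Indeed, for unrestricted perfect matchings of the sets $B_v^+$ the bound is $(e/N)^{|S|}$, because $(h-1)!!\ge(h/e)^{h/2}$ for even $h$. At least half of those matchings are states.

Choose an edge set $\ell$ maximizing $(N/k)^{|\ell|}\,\mathbb E[f\mathbf 1_{\ell\subseteq y}]$. Comparison with the empty set gives $(k/6)^{|\ell|}\le2^{k+3}$, so $|\ell|\le d$. Put $b=f\mathbf 1_{\ell\subseteq y}$. Maximality gives the second condition on a piece. The first follows from $\max b\le2^{k+3}N^d\,\mathbb Eb$. ∎

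For $f\ge0$, consider the decompositions $f=f'+\sum_\ell f_\ell$ with $f'\ge0$ and $f_\ell$ a piece with label $\ell$. Among those minimizing $\mathbb Ef'$, take the one of least Euclidean norm. By Lemma 4.1,

$$\mathbb Ef'\le2^{-k-3}\max f'.\tag{4}$$

This decomposition is continuous in $f$. Indeed, by Hoffman's bound [11], a nonempty polytope with a fixed constraint matrix varies continuously with its right-hand side. Apply this first to the feasible set and then to the optimal face.

*Proof of Theorem 1.3.* Take the largest odd $k$ with $kN+3\le n$, and match the surplus vertices in a fixed way. As $k\ge n^{1/202}$, it suffices to derive a contradiction from $r\le2^k$. We restrict (1) to $\mathcal X\times\mathcal Y$.

Let $u\ge0$ be a function on $\mathcal Y$ with $\mathbb Eu=1$. Decompose $ub_i=f_i'+\sum_\ell f_{i,\ell}$ as above, and put

$$F_u(X,y)=\theta(X)u(y)+\sum_{i=1}^ra_i(X)\Big(f_i'(y)+\sum_{\ell\text{ admissible for }X}f_{i,\ell}(y)\Big).$$

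Since $\theta>0$, we can define $v_u(X)=1/\mathbb E_yF_u(X,y)$. The map

$$u\mapsto\mathbb E_X\big[v_u(X)F_u(X,\cdot)\big]$$

is a continuous map of a simplex to itself. It maps each face into itself, because $F_u(X,y)=0$ whenever $u(y)=0$. Such a map is surjective, a standard consequence of Brouwer's theorem. So we can choose $u$ such that $F=v_uF_u$ has average $1$ in every row and every column.

The matrix $F$ is a sum of $s=2^{O(k)}$ nonnegative terms $a\otimes b$: one for $\theta$, one for each $i$, and one for each $(i,\ell)$. Every term satisfies $\mathbb Ea\cdot\max b\le1$. Call $\mathbb Ea\,\mathbb Eb$ its *mass*. The masses sum to $1$.

Call a term *good* if $b$ is a piece whose label is admissible on the support of $a$. The terms for the pairs $(i,\ell)$ are good. By (4), the terms containing the $f_i'$ have total mass at most $1/8$. If the term for $\theta$ has mass at least $1/2$, then $u\le2$. In that case $u$ is a piece with empty label, so this term is good as well. In either case the good terms have total mass at least $3/8$.

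Replace by zero each row $X$ for which some term has $a(X)>8s\,\mathbb Ea$. By Markov's inequality this affects at most $1/8$ of the rows, and hence removes mass at most $1/8$. In the resulting matrix $F'$, every term is bounded by $8s$, and the good terms have total mass at least $1/4$. Proposition 3.2 gives

$$\Lambda(F')\ge\tfrac14\,5^{-k}-\mathrm{negl}.$$

On the other hand, by (1),

$$F_u(X,y)=u(y)\,|\delta(X)\cap M(y)|-\sum_i\ \sum_{\ell\text{ not admissible for }X}a_i(X)f_{i,\ell}(y).$$

Let $(X,y)$ be compatible and $\ell\subseteq y$. Then $\ell$ is not admissible for $X$ exactly when the type of $(X,y)$ is inconsistent on the slots covered by $\ell$. Together with (2), this shows that $F'/(8s^2)$ satisfies the hypothesis of Proposition 3.1 with $\rho=2^{O(k)}$. Hence $\Lambda(F')=\mathrm{negl}$, a contradiction. ∎

## 5 The rank estimate

We first work in one bag. Let $\mathcal P$ be the set of matchings with $m-t$ edges on its points. Each $P\in\mathcal P$ leaves a set $X(P)$ of $\tau$ points uncovered. For $y\in Y$, let $y^\circ$ be the set of its $m$ edges between points.

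Define $Y\times\mathcal P$ matrices $U_z$ for $z\in Z$, with all unspecified entries zero:

- $U_{111}(y,P)=1$ if $P\subseteq y^\circ$.
- For $z\ne111$, let $e$ join the ports of the two slots of value $0$. Then $U_z(y,P)=-1$ if $e\in P\subseteq y^\circ\cup\{e\}$.

The map $(y,P)\mapsto(X(P),y)$ is a bijection from the support of $U_z$ to the local pairs of type $z$. Put $U=U_{111}$ and $n_0=\binom mt$. A row of $U$ has $n_0$ nonzero entries, and a row of any other $U_z$ has $\binom m{t+1}\le n_0m/t$.

For $z\neq111$, the matrix $R_z=U-U_z$ is the indicator of $P\subseteq y^\circ\cup\{e\}$. Its row depends only on the matching $y^\circ\cup\{e\}$, and each such matching arises from $2m+2$ local states. Therefore

$$\operatorname{rank}R_z\le|Y|/(2m+2).\tag{5}$$

Below, $\langle\cdot,\cdot\rangle$ is the entrywise inner product, $\|\cdot\|_F$ is its norm, and $\|\cdot\|$ is the operator norm.

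**Lemma 5.1** *There is a matrix $H$ with $\|H\|\le10/\sqrt{n_0}$ that, for each $z\in Z$, is constant on the support of $U_z$ and satisfies $\langle U_z,H\rangle=|Y|$.*

*Proof.* If $|y^\circ\setminus y'^\circ|=j$, then rows $y$ and $y'$ of $U$ have inner product at most $n_0(t/m)^j$. Given $y$, the number of such $y'$ is at most

$$6\binom mj\binom{2j+3}3(2j-1)!!\le6(20m)^j.$$

So the fourth powers of the singular values of $U$ sum to at most

$$6|Y|n_0^2\sum_{j\ge0}(20t^2/m)^j\le12|Y|n_0^2 .$$

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the columns of the three matrices $R_z$. By (5) and Cauchy–Schwarz,

$$\|\Pi U\|_F^2\ge|Y|n_0-\sqrt{3|Y|/(2m+2)}\,\sqrt{12|Y|}\,n_0\ge|Y|n_0/2 .$$

By Hölder's inequality, the singular values $\sigma_i$ of $\Pi U$ satisfy

$$\sum\sigma_i\ge\Big(\sum\sigma_i^2\Big)^{3/2}\Big(\sum\sigma_i^4\Big)^{-1/2}\ge|Y|\sqrt{n_0}/10 .$$

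Let $H$ be the partial isometry in the polar decomposition of $\Pi U$, multiplied by $|Y|/\sum\sigma_i$. It satisfies the norm bound, and $\langle U,H\rangle=|Y|$ and $\langle R_z,H\rangle=0$. It is invariant under permutations of the points, and these act transitively on the support of each $U_z$. ∎

*Proof of Proposition 3.1.* Put $Q=\sum_zw(z)\bigotimes_vU_{z_v}$ and $A(y,P)=F(X(P),y)\,Q(y,P)$, where now $P\in\mathcal P^k$. By Lemma 5.1, the entrywise product of $U_z$ and $H$ is $|Y|$ times the uniform distribution on the support of $U_z$. Hence

$$\Lambda(F)=\langle A,H^{\otimes k}\rangle/|\mathcal Y|.$$

The summands of $Q$ have disjoint supports, and each nonzero summand has at most $D$ factors different from $U$. So

$$\|A\|_F^2\le9^k\,|\mathcal Y|\,n_0^k\,(m/t)^D .$$

The matrix $A$ is a sum of $\rho$ matrices, each obtained by scaling the rows and columns of some

$$Q_\zeta=\sum_{z\text{ extending }\zeta}w(z)\bigotimes_v(U-R_{z_v}),\qquad R_{111}=0 .$$

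Expand this product. Up to sign, the tensor with factors $R_{z'_v}$ for $v\in S$ and $U$ elsewhere has coefficient

$$\sum_zw(z)\,\mathbf 1[z\text{ extends }\zeta,\ z_S=z'_S].$$

Since $\zeta$ is inconsistent, this vanishes by (3) when $|S|\le D-d$. With (5) we obtain $\operatorname{rank}A\le\rho\,4^km^{d-D}|\mathcal Y|$. Therefore

$$|\Lambda(F)|\le\frac{\sqrt{\operatorname{rank}A}\ \|A\|_F\,\|H\|^k}{|\mathcal Y|}\le\sqrt\rho\ 60^k\,m^{d/2}\,t^{-D/2}=\sqrt\rho\cdot\mathrm{negl}.\qquad∎$$

## 6 Closed sets of random matchings

Let $V_1,\dots,V_j$, with $j\le k$, be disjoint sets of even sizes between $N/2$ and $2N$. Let $\tau_1,\dots,\tau_j$ be even numbers between $\tau/2$ and $2\tau$. In the next lemma, $X$ ranges over the sets with $\tau_i$ elements in each $V_i$, and $M$ ranges over the unions of perfect matchings of the $V_i$.

Given a density $a$, draw $X$ according to $a$. Then draw $M$ uniformly among the matchings for which $X$ is closed. We call this the *planted* distribution and write $a^*(M)$ for its density. Equivalently, $a^*(M)$ is the average of $a$ over the closed sets of $M$.

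**Lemma 6.1** *Let $a\le2^q$, where $q=2k^3$. There is a randomized procedure that asks for the partners in $M$ of at most $k^{122}$ elements and returns a number $R\ge0$ such that*

1. *$\mathbb E[R\mid M]\le a^*(M)$ for every $M$;*
2. *$\Pr[R<1-5k^{-3}]\le5k^{-3}$ for uniform $M$.*

*Proof.* Put $\varepsilon=k^{-6}$ and $K=4/\varepsilon$. We describe one round, starting from a density at most $2^{q'}$ with $q'\le q$.

As long as the remaining part of $a$ has mass at least $\varepsilon$, choose a set $J$ maximizing

$$\frac{\text{remaining mass of }\{X\supseteq J\}}{K^{|J|}\Pr[X\supseteq J]},$$

and split off the restriction to $\{X\supseteq J\}$. After normalization, this part has density at most $A=2^{q'}/(\varepsilon K^{|J|})$ among the sets containing $J$. The procedure selects each part with probability equal to its mass. With the leftover probability, which is less than $\varepsilon$, it returns $0$. Now let $a$ denote the selected, normalized part.

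*Case 1: $J=\emptyset$.* By maximality, $\Pr_a[S\subseteq X]\le K^{|S|}\Pr[S\subseteq X]$ for all $S$. Sample $s=k^{120}$ distinct edges of $M$ uniformly in each $V_i$. Return the average $R$ of $a$ over the sets $X$ that are unions of sampled edges. Then $\mathbb E[R\mid M]=a^*(M)$.

For uniform $M$ we have $\mathbb ER=1$ and $\mathbb ER^2=\mathbb E[a(X)a(X')]$, where $X,X'$ are drawn independently from the same sample. Given $X$ and $S=X\cap X'$, the set $X'$ is uniform subject to this intersection. So the conditional expectation of $a(X')$ is at most $(1+O(k\tau^2/N))K^{|S|}$. Any $h$ given edges of $M$ inside $X$ lie inside $X'$ with probability at most $(\tau/s)^h$. Thus

$$\mathbb ER^2\le\big(1+O(k\tau^2/N)\big)\exp(kK^2\tau^2/s)\le1+\varepsilon^3 .$$

By Chebyshev's inequality, $\Pr[R<1-\varepsilon]\le\varepsilon$.

*Case 2: $J\ne\emptyset$.* Here $2\le2A\le2^{q'-|J|}$, so $|J|\le q$. Ask for the list $p$ of partners of $J$. Let $\lambda(p)$ be its planted probability divided by its probability under uniform $M$. Return $0$ if $p$ meets $J$ or $\lambda(p)<1-\varepsilon$. Otherwise delete $J$ and $p$, run the procedure on the planted conditional distribution of the rest of $X$, and multiply the result by $\lambda(p)$. Property 1 is preserved, since $a^*(M)$ is $\lambda(p)$ times the planted density of the rest of $M$.

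We bound the probability of returning $0$ at this step. In the planted distribution, $p$ avoids $J$ with probability $1-O(q^2/\tau)$, independently of $X$. It is then a uniform list of distinct elements of $X\setminus J$, taken from the appropriate sets $V_i$.

List each $(X\setminus J)\cap V_i$ in random order. The combined list has density at most $2A\le2^q$ relative to independent uniform elements of the sets $V_i\setminus J$. It contains $\Omega(\tau/q)$ disjoint blocks distributed like $p$. By superadditivity of relative entropy and Pinsker's inequality, such a block is within total variation $O(q/\sqrt\tau)$ of independent uniform elements. Under uniform $M$, the list $p$ is within $O(q^2/N)$ of the same distribution. So for uniform $M$ this step returns $0$ with probability $O(q/(\varepsilon\sqrt\tau))\le\varepsilon$.

Next we bound the new density. Suppose there are $n_1$ lists avoiding $J$. Each has probability $(1-o(1))/n_1$ under uniform $M$, and probability at most $1/n_1$ when a uniform $X\supseteq J$ is planted. If $\lambda(p)\ge1-\varepsilon$, Bayes' rule therefore bounds the conditional density of the rest of $X$ by $2A\le2^{q'-|J|}$.

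Thus the sizes of the sets $J$ over all rounds sum to at most $q$. At most $2q$ elements are deleted, so the estimates above apply in every round. There are at most $q+1$ rounds, and each contributes a factor at least $1-\varepsilon$ except with probability $2\varepsilon$. At most $q+ks$ partners are requested. ∎

**Lemma 6.2** *Let $S$ be a set of sites, $z\in Z^S$ and $f:Y^S\to[-1,1]$. Then*

$$\Big(\bigotimes_{v\in S}(P_{z_v}-\mathbb E)\Big)f=\Phi'+\Phi'',\qquad|\Phi'|\le(4k^2)^{-|S|},\quad\mathbb E|\Phi''|\le k\,2^{k-k^2}.$$

*Proof.* For a single site, we claim that $|P_zf-\mathbb Ef|\le1/(4k^2)$ outside a fraction $2^{-k^2}$ of the sets $X$. Otherwise a family of measure at least $2^{-k^2-1}$ violates this bound with the same sign. Let $a$ be uniform on the corresponding sets $X^z\subseteq B_v^+$. Its density is at most $2^{k^2+1}N^3$.

By Lemma 6.1, the total variation distance between the planted and uniform distributions is

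$$\mathbb E(1-a^*)_+\le\mathbb E(1-R)_+\le10k^{-3}.$$

In both distributions, two slots are paired with probability $O(1/\tau)$. So the average of $P_zf-\mathbb Ef$ over the family is $O(k^{-3})$, a contradiction.

For general $S$, apply the operators one at a time. At each step, move into $\Phi''$ the values that have not shrunk by the factor $4k^2$ relative to the previous bound. By the claim, the part moved has $L^1$ norm at most $2\cdot2^{-k^2}$. Each later operator at most doubles this norm. ∎

We also need Janson's inequality [14]. Let $X$ contain points independently, and let $\Sigma=\sum_ic_i\mathbf 1[W_i\subseteq X]$ with $c_i\ge0$. Then

$$\Pr[\Sigma\le\mathbb E\Sigma-x]\le e^{-x^2/(2\Delta)},\qquad\Delta=\sum_{i,j:\,W_i\cap W_j\ne\emptyset}c_ic_j\Pr[W_i\cup W_j\subseteq X].$$

This weighted form follows from the usual one by repeating sets and taking limits.

**Lemma 6.3** *Let $b$ be a nonzero piece with label $\ell$, let $0\le b'\le b$ with $\mathbb Eb'\ge\mathbb Eb/4$, and let $z\in Z^k$. For all but a fraction $2^{-k^2}$ of the sets $X\in\mathcal X$, the following holds: if $X^z$ is closed for $\ell$, then $P_zb'(X)\ge\mathbb Eb'/64$.*

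*Proof.* Let $\mathcal M$ be the set of all unions of perfect matchings of the $B_v^+$, so that $|\mathcal M|\le2|\mathcal Y|$. Normalize $b'$ to a probability distribution on $\mathcal M$. Its density is at most $2^{k^2+3}$, and an edge set $S$ disjoint from $\ell$ is present with probability at most $(4k/N)^{|S|}$.

Let $p_0$ be the probability that $X^z$ is closed for a uniform member of $\mathcal M$. It does not depend on $X$. It suffices to show that $X^z$ is closed with probability at least $p_0/32$ under $b'$.

*Step 1: a finer decomposition.* Put $\eta=k^{-122}$. As long as mass at least $0.1$ remains, choose an edge set $\lambda\supseteq\ell$ maximizing

$$\frac{\text{remaining mass of }\{y\supseteq\lambda\}}{(1+\eta)^{|\lambda|}\Pr_{\mathcal M}[y\supseteq\lambda]},$$

and split off the restriction to $\{y\supseteq\lambda\}$. This gives distributions $\beta_i$, sets $\lambda_i$ and weights $\omega_i$ with $\sum\omega_i\ge0.9$. Comparison with $\lambda=\ell$ shows that $|\lambda_i|\le h:=2k^{124}$. By maximality,

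$$\Pr_{\beta_i}[S\subseteq y]\le(1+\eta)^{|S|}\Pr_{\mathcal M}[S\subseteq y\mid\lambda_i\subseteq y].\tag{6}$$

*Step 2: a single part.* Call $X$ *poor for $i$* if $X^z$ is closed for $\lambda_i$, contains at most $\tau/4$ of its edges, and satisfies

$$\Pr_{\beta_i}[X^z\text{ closed}]<\tfrac12\Pr_{\mathcal M}[X^z\text{ closed}\mid\lambda_i\subseteq y].$$

We claim that at most a fraction $2^{-k^3}$ of $\mathcal X$ is poor for $i$.

Otherwise, fix the intersection of $X$ with the points covered by $\lambda_i$ so that the conditional fraction still exceeds $2^{-k^3}$. Delete the elements covered by $\lambda_i$, and let $a$ be uniform on what remains of these poor sets $X^z$. Then $a\le2^{k^3}N^{3k}$, so Lemma 6.1 applies. Poorness gives $\mathbb E_{\beta_i}a^*<1/2$.

By (6), each run of the procedure is at most $(1+\eta)^{1/\eta}\le3$ times as likely under $\beta_i$ as under the uniform distribution. Hence

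$$\mathbb E_{\beta_i}a^*\ge\mathbb E_{\beta_i}R\ge(1-5k^{-3})(1-15k^{-3}),$$

a contradiction.

*Step 3: enough of the $\lambda_i$ have no edge leaving $X^z$.* In this step, let $X$ contain each point of the bags independently with probability $p=\tau/N$. Conditioning on $X\in\mathcal X$ multiplies probabilities by at most $(N+1)^k$.

Let $O$ consist of all slots and of the points that are covered by $\lambda_i$ for indices $i$ of total weight at least $k^{-5}$. Then $|O|\le5k^{129}$, so $|X\cap O|\le3k^2$ except with probability $2^{-3k^2}$. Condition on such an intersection, and assume that $X^z$ is closed for $\ell$. This depends only on $X\cap O$.

Let $J$ be the set of elements of $X^z\cap O$ not covered by $\ell$, so that $|J|\le4k^2$. Discard the indices $i$ for which $\lambda_i$ joins $J$ to $O$. Their total weight is at most $4k|J||O|/N<0.1$. For the other indices, let $W_i$ be the set of partners of $J$ in $\lambda_i$. Let $W_i'$ be the set of points covered by $\lambda_i$ outside $O\cup W_i$.

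Say that $i$ *fits* if $W_i\subseteq X$ and $W_i'\cap X=\emptyset$. In that case $X^z$ is closed for $\lambda_i$ and contains exactly $|W_i|$ edges of $\lambda_i\setminus\ell$.

Let $A$ be a set of $O(k^4)$ points outside $O$. Summing over the nonempty matchings between $J$ and $A$ gives

$$\sum_{i:\,W_i\cap A\ne\emptyset}\omega_i\,p^{-|W_i\cap A|}\le\Big(1+\frac{4k|A|}\tau\Big)^{|J|}-1=O(k^7/\tau).\tag{7}$$

Put

$$\Sigma=\sum_i\omega_ip^{-|W_i|}\mathbf 1[W_i\subseteq X],\qquad\Sigma'=\sum_i\sum_{x\in W'_i}\omega_ip^{-|W_i|}\mathbf 1[W_i\cup\{x\}\subseteq X].$$

We have $\mathbb E\Sigma\ge0.8$, and $\Delta=O(k^7/\tau)$ by (7). Janson's inequality gives $\Pr[\Sigma<1/2]\le2^{-3k^2}$.

Again by (7),

$$\mathbb E[\Sigma'\mid A\subseteq X]\le k^{-5}|A|+2hp+(|A|+1)\,O(k^7/\tau)\le1/8 .$$

Expand $(\Sigma')^{3k^2}$ and condition on one factor at a time. The sets conditioned on have size $O(k^4)$, so the expectation is at most $8^{-3k^2}$. Hence $\Pr[\Sigma'>1/4]\le2^{-3k^2}$. Outside these exceptional events,

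$$\sum_{i\text{ fits}}\omega_ip^{-|W_i|}\ge\Sigma-\Sigma'\ge1/4 .$$

*Step 4: conclusion.* Return to uniform $X\in\mathcal X$. We have $p^{-|W_i|}\le N^{4k^2}$. By Step 2 and Markov's inequality, the indices for which $X$ is poor contribute at most $1/8$ to the last sum, except with probability $8N^{4k^2}2^{-k^3}$. All exceptional probabilities together are less than $2^{-k^2}$.

If $i$ fits, then

$$\frac{\Pr_{\mathcal M}[X^z\text{ closed}\mid\lambda_i\subseteq y]}{p_0}=\frac{\Pr_{\mathcal M}[\lambda_i\subseteq y\mid X^z\text{ closed}]}{\Pr_{\mathcal M}[\lambda_i\subseteq y]}\ge\Big(\frac{N-2h}{\tau+2}\Big)^{|W_i|}\ge\tfrac12p^{-|W_i|}.$$

For the first inequality, expose the edges outside $X^z$ first. Each contributes a factor at least $1$, and each edge inside $X^z$ then contributes at least $(N-2h)/(\tau+2)$.

Summing over the indices that fit and for which $X$ is not poor gives probability at least $\frac18\cdot\frac12\cdot\frac12\,p_0=p_0/32$. ∎

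## 7 Positivity

*Proof of Proposition 3.2.* We split $b$ according to sites. As long as the remainder $f$ has $\mathbb Ef\ge k^{-D/2}$, choose a set $I$ of sites and local states $y_I^*$ maximizing $k^{-|I|}\,\mathbb E[f\mid y_I=y_I^*]$. Split off $g=f\cdot\mathbf 1[y_I=y_I^*]$.

Since $f\le1$, we have $|I|\le D/2$. By maximality, for every set $S$ of sites disjoint from $I$,

$$g_S:=\frac{\mathbb E[g\mid y_I^*,y_S]}{\mathbb E[g\mid y_I^*]}\le k^{|S|}.$$

Write $P_{z_v}=\mathbb E+(P_{z_v}-\mathbb E)$ for $v\notin I$. This gives

$$P_zg(X)=\mathbb Eg\cdot\kappa(X_I,z_I)\sum_{S\cap I=\emptyset}\Big(\bigotimes_{v\in S}(P_{z_v}-\mathbb E)\Big)g_S ,$$

where $\kappa=|Y|^{|I|}\Pr[y_I^*\mid X_I,z_I]$ is nonnegative and has average $1$ over $X_I$.

Apply Lemma 6.2 to each $k^{-|S|}g_S$. Drop the parts $\Phi''$ and the terms with $|S|>D/2$. What remains is

$$h_g(X,z)=\mathbb Eg\cdot\kappa(X_I,z_I)\Big(1+\sum_{0<|S|\le D/2}\Phi_S(X_S,z_S)\Big),\qquad|\Phi_S|\le(4k)^{-|S|}.$$

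For each $z$, the error satisfies $\mathbb E_X|P_zg-h_g|\le\mathbb Eg\cdot\mathrm{negl}$.

We have $\sum_{S\ne\emptyset}(4k)^{-|S|}\le1/2$, and each summand of $h_g$ involves at most $D$ sites. By (3), for every $X$,

$$\sum_zw(z)h_g(X,z)\ge\tfrac12\,\mathbb Eg\cdot\mathbb E_{\pi_I}\kappa(X_I,\cdot)\ge0 .$$

If $z^*\in Z^k$ is consistent on $I$, the middle expression is at least $\frac13\,4^{-k}h_g(X,z^*)$.

Multiply by $a(X)$, average over $X$, and sum over the parts $g$. The errors and the final remainder contribute $3^k\cdot\mathrm{negl}$. So, for every $z^*\in Z^k$,

$$\Lambda(a\otimes b)\ge\tfrac13\,4^{-k}\,\mathbb E\big[a\cdot P_{z^*}b'\big]-\mathrm{negl},\tag{8}$$

where $b'$ is the sum of the parts $g$ on whose set $I$ the assignment $z^*$ is consistent. This proves the first assertion.

For the second, let $\ell$ be the label of $b$. We may assume $\mathbb Eb\ge2k^{-D/2}$, since otherwise the first assertion suffices. By splitting $a$ into at most $2^d$ functions, we may also assume that $\zeta(\ell,X)$ is one consistent assignment $\zeta$ on the whole support of $a$. Let $S$ be its set of sites.

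For each $j\in C(S)$, choose a member of $\mathcal J_j$ that extends $\zeta$. Reset its values at site $j$ to $111$, and call the result $z^j\in Z^k$. It still extends $\zeta$, and it is consistent on $I$ whenever $j\in C(S\cup I)$. For each part $g$, this holds for at least half of the sites $j\in C(S)$. Hence some $z^*=z^j$ gives

$$\mathbb Eb'\ge\tfrac12(\mathbb Eb-k^{-D/2})\ge\mathbb Eb/4 .$$

On the support of $a$, the set $X^{z^*}$ is closed for $\ell$. Lemma 6.3 therefore gives

$$\mathbb E[a\cdot P_{z^*}b']\ge(\mathbb Ea-2^{-k^2})\,\mathbb Eb/256 .$$

Substituting this in (8) completes the proof. ∎

The exponent in Theorem 1.3 has not been optimized. The argument leaves open whether $r\ge2^{\Omega(n)}$ holds uniformly in $\theta$. It does not address semidefinite programs, or programs in which the input also occurs in the objective function or the constraint matrix.
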